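# A SHARP THRESHOLD FOR RADIUS EXPANSION IN A RESTORATION-FREE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter trust region method of Wang and Pu has no restoration phase, because a linear program relaxes every inconsistent QP subproblem. We ask how many relaxed iterations can occur. We answer this for consistent systems of arbitrarily many linear inequalities in $n$ variables and a box trust region. We assume that no step is rejected, that the radius is multiplied by a fixed $\tau\ge1$ at each iteration, and that the start lies within a fixed number $R\ge2$ of initial radii from the feasible set. The worst case is bounded independently of $n$ for $\tau>2$, is $n+O(1)$ for $\tau=2$, is exponential in $n$ for $1<\tau<2$, and is triply exponential in $n$ for $\tau=1$. Upper bounds of the same orders hold in every norm. The lower bounds are attained on problems where the filter accepts every relaxed step.

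AMS Mathematics Subject Classification: 90C55, 90C60, 90C25.

*Key words and phrases*: SQP, Trust region, Inconsistent subproblem, Radius update, Worst-case complexity.

## 1. Introduction

We study SQP methods for the problem
$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n. \tag{1}$$
Write $C=(c_1,\dots,c_m)^T$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $g=\nabla f$. A subscript $k$ denotes evaluation at $x_k$, and $e$ is the vector of ones.

The linearized constraints of (1) need not have a solution inside the trust region. The filter method of Fletcher and Leyffer [4] then calls a restoration phase. Burke and Han [2] and Zhang and Zhang [3] relax the constraints of the subproblem instead. Wang and Pu [1] combine such a relaxation with a nonmonotone filter and drop the restoration phase. The work of restoration is then done by the relaxed iterations, so it is natural to ask how many of them there can be.

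This is already a nontrivial question for linear constraints, where a relaxed step minimizes the largest violation over the trust region. Such steps form the ball-proximal point method of Gruntkowska, Li, Rane and Richtárik [5]. With Euclidean balls that method terminates in a number of steps bounded independently of $n$; see [6] for sharper bounds and polyhedral worst cases. However, the relaxation is a linear program only for a polyhedral trust region, usually a box. For general norms, Gruntkowska and Richtárik [7] prove that the values decrease, and they observe that the distance to the solution set may increase. Their theorem gives no bound on the number of steps. The length bounds for Euclidean descent curves [8, 10] and for self-contracted curves in normed spaces [9] rely on decreasing distances, so they do not apply either.

In this paper we show that the answer is governed by the factor $\tau$ by which the radius grows. Suppose that no step is rejected and that the start is within $R\ge2$ initial radii of a nonempty feasible polyhedron. For a box trust region and fixed $\tau$ and $R$, the worst-case number of relaxed iterations is as follows.

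| expansion factor | worst case as $n\to\infty$ |
|---|---|
| $\tau>2$ | $O(1)$ |
| $\tau=2$ | $n+O(1)$ |
| $1<\tau<2$ | $\exp\Theta(n)$ |
| $\tau=1$ | $\exp\exp\exp\Theta(n)$ |

Thus doubling is the slowest geometric growth that gives a bound polynomial in $n$. The method of [1] allows any factor in an interval $[1,\gamma_2]$, and its experiments use $\gamma_2=2$, exactly the threshold. The number of constraints is unrestricted here: our examples with $N$ relaxed iterations use $2nN$ of them.

Section 2 collects some known facts and Section 3 describes the iteration. Upper bounds are proved in Section 4 and lower bounds in Section 5. The last section lists some numerical values.

## 2. Preliminaries

The trust region norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. We use three standard facts.

**F1.** In any norm on $\mathbb R^n$, a ball of radius $r$ contains at most $(1+2r/\delta)^n$ points with mutual distances at least $\delta$. This follows by comparing volumes.

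**F2** (John [12]). After a linear change of variables, $|x|\le\|x\|\le\sqrt n\,|x|$ for all $x$.

**F3** (Gilbert [13]). A set of $16s$ elements has $2^s$ subsets of size $s$, any two of which share fewer than $s/2$ elements. Indeed, regard the words in $\{1,\dots,16\}^s$ as sets of size $s$. A word agrees in at least $s/2$ places with at most $2^s16^{s/2}=8^s$ words, so a greedy choice yields at least $2^s$ words.

## 3. Description of the algorithm

At $x_k$, with radius $\Delta_k$ and a positive definite matrix $H_k$, the method of [1] solves
$$z_k=\min\{z\ge0:\ C_k+A_k^Td\le ze,\ \|d\|\le\Delta_k\}, \tag{2}$$
$$d_k=\arg\min\{g_k^Td+\tfrac12d^TH_kd:\ C_k+A_k^Td\le z_ke,\ \|d\|\le\Delta_k\}. \tag{3}$$
We consider the following iteration.

**Algorithm B**

Step 0. Choose $x_0$, $\Delta_0>0$ and $\tau\ge1$. Set $k=0$.

Step 1. Compute $z_k$ from (2) and $d_k$ from (3).

Step 2. Set $x_{k+1}=x_k+d_k$, $\Delta_{k+1}=\tau\Delta_k$, $k=k+1$, and return to Step 1.

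This is Algorithm A of [1] with a fixed expansion factor, as long as that algorithm rejects no step. Only two properties of its acceptance tests will matter. Let $h=\sum_i\max\{0,c_i\}^2$, and let $\gamma\in(0,1)$ be the filter margin.

- The filter test is passed if $h(x_k+d_k)\le(1-\gamma)h(x_j)$ for all $j\le k$.
- The ratio test for $f$ is applied only if the predicted reduction of $f$ is at least that of $h$. It is passed if the predicted reduction of $f$ is positive and the actual reduction is no smaller.

**Definition 1.** Iteration $k$ is *relaxed* if $z_k>0$. The number of relaxed iterations is denoted by $N$.

## 4. Upper bounds

In this section the norm is arbitrary.

**Assumptions:**

A1. The functions $c_i$ are affine and the feasible set $\Omega$ is nonempty.

A2. $\operatorname{dist}(x_0,\Omega)\le R\Delta_0$, where $R\ge2$.

By translating and scaling, we may take $0\in\Omega$, $\Delta_k=\tau^k$ and $\|x_0\|\le R$. Put
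$$\phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$
Under A1, $x_{k+1}$ minimizes $\phi$ over the trust region, and $\phi(x_{k+1})=z_k$. So $z_k$ is nonincreasing, and the relaxed iterations are those with $k<N$. The convex set $K_k=\{\phi\le z_k\}$ contains $0$ and every $x_j$ with $j>k$.

**Lemma 1** (cf. [7, Theorem 3]). If $k<N$, then $\|x_k\|>\Delta_k$ and $\|d_k\|=\operatorname{dist}(x_k,K_k)=\Delta_k$.

*Proof.* The trust region does not contain $0$, because $z_k>0$. If some $x\in K_k$ had $\|x-x_k\|<\Delta_k$, then $(1-t)x$ would lie in the trust region for small $t>0$. This is impossible, since $\phi((1-t)x)\le(1-t)z_k<z_k$. Finally, $x_{k+1}\in K_k$. □

The next two lemmas are needed only for $\tau=1$. Their proof combines a count over directions, as in [8, 11], with an induction on nearly degenerate subspaces, in the spirit of [10].

Let $\tau=1$ and use the coordinates of F2. By Lemma 1, for each $k<N$ we have $|d_k|\le1$, and there is an affine function $\psi_k$ with
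$$|\nabla\psi_k|=1,\qquad \psi_k(x_k)\ge n^{-1/2},\qquad \psi_k\le0\ \text{ on }K_k .$$

**Definition 2.** A *block* is a nonempty finite set $I$ of consecutive relaxed indices. A *cut* of $I$ is a convex combination $\chi$ of the zero function and the $\psi_k$, $k\in I$. It is *$\delta$-deep* if $\chi(x_i)\ge\delta\,\#I$ for some $i\in I$.

Every cut of $I$ is nonpositive at $0$ and at all $x_j$ with $j>\max I$. Also, $\psi_k(x_i)\ge-\#I$ for $k,i\in I$.

**Lemma 2.** Let $I_1,\dots,I_r$ be disjoint sub-blocks of a block $J$, in increasing order. Let $\chi_a$ be a $\delta$-deep cut of $I_a$, and suppose the gradients $\nabla\chi_a$ are within $\varepsilon$ of each other. Then, for some $i\in J$,
$$\chi_r(x_i)\ge\delta\sum_a\#I_a-\varepsilon\,\#J .$$

*Proof.* Let $p_a$ be an iterate with index in $I_a$ such that $\chi_a(p_a)\ge\delta\,\#I_a$. For $a<r$ we have $\chi_a(p_{a+1})\le0$, so
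$$\chi_r(p_a)-\chi_r(p_{a+1})\ge\delta\,\#I_a-\varepsilon|p_a-p_{a+1}|.$$
Sum these inequalities and add $\chi_r(p_r)\ge\delta\,\#I_r$. Since $\sum_a|p_a-p_{a+1}|\le\#J$, the claim holds with $x_i=p_1$. □

Set $\delta_0=(16n)^{-2n}$ and $\delta_q=\delta_{q-1}^8$.

**Lemma 3.** Every block has a $\delta_n$-deep cut.

*Proof.* Define the *rank* of $I$ as the least $q$ such that all $\nabla\psi_k$, $k\in I$, lie within $\delta_q$ of one $q$-dimensional subspace. Ranks lie between $1$ and $n$. A singleton has rank $1$, and passing to a sub-block does not raise the rank. A *$q$-cell* is a half-open cube of the grid $\delta_q\mathbb Z^n$. We prove the following stronger statement by induction on $q$.

$(*)$ *If $J$ has rank $q$, the gradients of its $\delta_q$-deep cuts meet at least $\delta_q^{1-q}$ $q$-cells.*

Let $q=1$. There is a unit vector $v$ such that every $\nabla\psi_k$, $k\in J$, is within $2\delta_1$ of $v$ or $-v$. So at least half of them are within $4\delta_1$ of each other. Lemma 2, applied to these singletons, gives a cut of depth $\frac12n^{-1/2}-4\delta_1\ge\delta_1$.

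Now let $q\ge2$ and write $\delta=\delta_{q-1}$. Call a block $I$ of rank $q$ *split* if it has a sub-block $I'$ of rank $q'<q$ with $\#I'\ge\#I/2$.

(i) *The gradients of the $(\delta/8)$-deep cuts of a split block $I$ meet at least $\delta^5\delta_q^{-q}$ $q$-cells.*

Apply $(*)$ to $I'$ and keep the most populated of the $2^n$ parity classes of $q'$-cells. This gives at least $2^{-n}\delta_{q'}^{1-q'}$ cuts $\chi$ of $I'$ that are $\delta_{q'}$-deep and whose gradients are at least $\delta_{q'}$ apart.

Since $I$ has rank $q$, we can choose $k_1,\dots,k_q\in I$ successively so that $\nabla\psi_{k_{j+1}}$ is farther than $\delta_j$ from the span of the preceding $j$ gradients, for $j=0,\dots,q-1$. The functions
$$\tfrac12\chi+\sum_{j=1}^q\alpha_j\psi_{k_j},\qquad 0\le\alpha_j\le\frac{\delta_{q'}}{8n},$$
are cuts of $I$, of depth at least $\delta_{q'}/4-\delta_{q'}/8\ge\delta/8$.

For fixed $\chi$, their gradients fill a $q$-dimensional parallelepiped. It lies within $\delta_{q'}/8$ of $\frac12\nabla\chi$ and has volume at least $(\delta_{q'}/8n)^q\delta_0\cdots\delta_{q-1}$. Different parallelepipeds are at least $\delta_{q'}/4>\sqrt n\,\delta_q$ apart, so they meet different $q$-cells. One cell contains $q$-dimensional volume at most $(\sqrt n\,\delta_q)^q$ of a parallelepiped. Hence the number of cells met is at least
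$$(16n^{3/2})^{-n}\cdot\delta_{q'}^{1+q-q'}\cdot(\delta_0\cdots\delta_{q-1})\cdot\delta_q^{-q}.$$
The first three factors are at least $\delta$, $\delta^2$ and $\delta^2$, respectively. This proves (i).

(ii) Let $J$ have rank $q$. Working from the left, repeatedly remove the shortest initial sub-block of rank $q$. Each removed block is split, because deleting its last index lowers its rank. The remainder is empty or has rank less than $q$. If the remainder contains at least half of $J$, then $J$ is split, and (i) implies $(*)$.

Otherwise the removed blocks cover at least half of $J$. For a $q$-cell $Q$, let $W(Q)\le\#J$ be the total size of the removed blocks that have a $(\delta/8)$-deep cut with gradient in $Q$. By (i),
$$\sum_QW(Q)\ge\tfrac12\delta^5\delta_q^{-q}\,\#J .$$
All these gradients lie in the unit ball and within $\delta_q$ of a $q$-dimensional subspace. So the cells with $W(Q)>0$ lie in a rectangular box with $q$ sides $4$ and $n-q$ sides $4\sqrt n\,\delta_q$. Their number is at most $(4\sqrt n)^n\delta_q^{-q}\le\delta^{-1}\delta_q^{-q}$.

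The cells with $W(Q)<\frac14\delta^6\#J$ therefore contribute at most $\frac14\delta^5\delta_q^{-q}\#J$ to the sum. Consequently at least $\frac14\delta^5\delta_q^{-q}\ge\delta_q^{1-q}$ cells have $W(Q)\ge\frac14\delta^6\#J$. For each of them, Lemma 2 gives a cut of $J$ with gradient in $Q$ and depth at least $\delta^7/32-\sqrt n\,\delta^8\ge\delta^8=\delta_q$. This proves $(*)$. □

**Theorem 1.** Under A1 and A2, Algorithm B satisfies the following bounds in every norm.

(a) If $\tau>2$, then
$$N\le N_\tau(R):=\Big\lceil\log_\tau\frac{(\tau-1)R-1}{\tau-2}\Big\rceil .$$

(b) If $\tau=2$, then $N<2n+2+\log_2R$. For the maximum norm, $N\le n-1+\lceil\log_2R\rceil$.

(c) If $\tau>1$, then $N\le\lceil\log_\tau R\rceil+\big(\frac{3\tau-1}{\tau-1}\big)^n$.

(d) If $\tau=1$, then $N\le4R\cdot2^{E_n}$, where $E_n=(16n)^{3n^28^n}$.

*Proof.* (a) For $k<N$, Lemma 1 gives $\tau^k<\|x_k\|\le R+\frac{\tau^k-1}{\tau-1}$. Equivalently, $(\tau-2)\tau^k<(\tau-1)R-1$.

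(c) Let $\lceil\log_\tau R\rceil\le k<j<N$. The points $y_k=\tau^{-k}x_k$ have norm at most $\tau/(\tau-1)$. Since $K_k$ contains $0$ and $x_j$, it contains $\tau^{k-j}x_j$. Lemma 1 then gives $\|y_k-y_j\|\ge1$. Now apply F1.

(b) By (c), $N$ is finite, and we may assume $N\ge n+2$ for the first bound. Separating $K_k$ from the open trust region gives $u_k$ of dual norm $1$ with $u_k^T(x-x_k)\ge2^k$ on $K_k$. In particular, $u_k^Td_k=2^k$ and $u_k^Tx_k\le-2^k$. The matrix
$$M_{kj}=\tfrac12\big(1+2^{-j}u_k^Td_j\big),\qquad 0\le k,j<N,$$
has rank at most $n+1$, entries in $[0,1]$ and unit diagonal. Moreover,
$$2\sum_{j<k}2^jM_{kj}=2^k-1+u_k^T(x_k-x_0)<R .$$
Take the principal submatrix on the last $n+2$ indices, the first of which is $k_0=N-n-2$. In each of its rows, the entries left of the diagonal sum to less than $\varepsilon=R\,2^{-k_0-1}$. It has a null vector $v$ with $\|v\|_\infty=1$, and so
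$$|v_k|<\varepsilon+\sum_{j>k}|v_j| .$$
Starting from the last row, we obtain $|v_{N-1-i}|<2^i\varepsilon$ for $0\le i\le n+1$. Hence $1<2^{n+1}\varepsilon$, that is, $k_0<n+\log_2R$.

For the maximum norm, let $q=\lceil\log_2R\rceil$ and $s_{k,i}=|x_{k,i}|-2^k$. Each $s_{k,i}$ is nonincreasing in $k$, and $s_{0,i}<2^q$. For $k<N$ and $0<t\le1$, the point $(1-t)x_{k+1}$ has $\phi<z_k$, so it lies outside the trust region. Hence some coordinate $i$ has $|d_{k,i}|=2^k$ and $d_{k,i}\,x_{k+1,i}<0$. For this coordinate,
$$s_{k,i}=|x_{k+1,i}|>0,\qquad s_{k+1,i}=s_{k,i}-2^{k+1}.$$
If $k\ge q-1$, then $s_{k+1,i}<0$, so this coordinate never plays the same role again. Thus $N\le q-1+n$.

(d) Let $r=\lceil R\rceil$ and $J_a=\{2^ar,\dots,2^{a+1}r-1\}$. Suppose that $J_0,\dots,J_{b-1}$ consist of relaxed indices. By Lemma 3, $J_a$ has a cut $\chi_a$ and an iterate $p_a$ with $\chi_a(p_a)\ge\delta_n2^ar$. The points $y_a=p_a/(2^ar)$ satisfy $|y_a|\le3$.

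For $a'>a$, the cut $\chi_a$ is nonpositive at $0$ and at $p_{a'}$, hence also at $2^{a-a'}p_{a'}$. Since $|\nabla\chi_a|\le1$, it follows that $|y_a-y_{a'}|\ge\delta_n$. By F1, $b\le(7/\delta_n)^n\le E_n$. Taking $b$ maximal gives $N<2^{b+1}r\le4R\cdot2^{E_n}$. □

## 5. Lower bounds

From now on $\|\cdot\|=\|\cdot\|_\infty$. Let $N^*(n,\tau,R)$ be the largest value of $N$ over all runs of Algorithm B in $\mathbb R^n$ that satisfy A1 and A2.

**Definition 3.** A *chain* with radii $\Delta_0,\dots,\Delta_{N-1}$ consists of points $x_0,\dots,x_N$ and vectors $u_0,\dots,u_{N-1}$ such that, for every $k<N$:

(C1) $\|x_{k+1}-x_k\|\le\Delta_k$ and $u_k^T(x_{k+1}-x_k)=\Delta_k\|u_k\|_1$;

(C2) $u_k^T(x_j-x_{k+1})>0$ for $k+1<j\le N$;

(C3) $u_k^Tx_{k+1}<0$.

A chain remains a chain when zero coordinates are appended.

**Lemma 4.** Let a chain have radii $\tau^k$, and let $\gamma\in(0,1)$. There are $2nN$ affine constraints, strictly satisfied at $0$, for which Algorithm B started at $x_0$ with $\Delta_0=1$ generates $x_1,\dots,x_N$ in $N$ relaxed iterations. This holds for every $f$ and all $H_k$. If $f$ is linear, Algorithm A of [1] accepts all these steps.

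*Proof.* Let $\omega=\sqrt{(1-\gamma)/(2nN)}$ and
$$\theta_k(x)=\varepsilon+\varepsilon\|x-x_{k+1}\|-u_k^T(x-x_{k+1}).$$
By (C2) and (C3), we can choose $0<\varepsilon\le\omega\|u_0\|_1$ so that each $\theta_k$ is negative at $0$ and at all $x_j$ with $j>k+1$. Next choose $0<\beta\le\omega$ so that $\beta\theta_j(x_k)\le\varepsilon$ for all $j$ and $k$.

Each $\beta^k\theta_k$ is the maximum of $2n$ affine functions. Take all of these functions as constraints. Then $\phi(x_{k+1})=\beta^k\varepsilon$. On the $k$th trust region, (C1) gives $u_k^T(x-x_{k+1})\le0$, so
$$\phi(x)\ge\beta^k\varepsilon\,(1+\|x-x_{k+1}\|).$$
Thus $z_k=\beta^k\varepsilon>0$, and $x_{k+1}-x_k$ is the only feasible point of (3).

Since $\phi(x_0)\ge\|u_0\|_1$, we have $\phi(x_{k+1})\le\omega\phi(x_k)$ for all $k<N$. As $\phi^2\le h\le2nN\phi^2$, this yields $h(x_{k+1})\le(1-\gamma)h(x_k)$. So the filter test is passed, and the predicted reduction of $h$ is positive. For linear $f$ the actual reduction of $f$ exceeds the predicted one, so the ratio test rejects nothing. □

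**Remark.** Normalizing the constraints does not remove these examples. Add a variable $x_{n+1}$ with initial value $0$, and replace each $c_i$ by the pair $\lambda c_i\pm\mu_ix_{n+1}$. Here $\lambda>0$ is small, and $\mu_i>0$ is chosen to give the gradients unit Euclidean length. The relaxed iterates are unchanged.

Write $\Sigma_k=\sum_{0\le j<k}\Delta_j$, so that $\Sigma_k=0$ for $k\le0$.

**Lemma 5.** Let $T$ and $s$ be positive integers, and let positive radii satisfy
$$\Delta_k-\Sigma_k+2\Sigma_{k-T}\le1\qquad(k\ge0). \tag{4}$$
Then there is a chain of $N=(T+1)2^s$ steps in dimension $16(T+1)s$ with $x_0=-2e$. It satisfies $u_k\ge0$ and $u_k^T(x_{j+1}-x_j)>0$ for all $j\ge k$.

*Proof.* Divide the coordinates into groups $0,\dots,T$ of size $16s$, and take in each group the $2^s$ sets given by F3. List all these sets as $S_0,\dots,S_{N-1}$, with $S_k$ in group $k\bmod(T+1)$. Put $S_k=\emptyset$ for $k\ge N$.

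Let $\sigma_j$ equal $-1$ on $S_{j+1}\cup\dots\cup S_{j+T}$ and $+1$ elsewhere. Set $x_{j+1}=x_j+\Delta_j\sigma_j$, and let $u_k$ be $1/s$ times the indicator vector of $S_k$.

The sets $S_{k+1},\dots,S_{k+T}$ lie in other groups than $S_k$, so $u_k^T\sigma_k=1$. This is (C1). For $j>k$, at most one of $S_{j+1},\dots,S_{j+T}$ lies in the group of $S_k$, and it covers less than half of $S_k$. So $u_k^T\sigma_j>0$, which gives (C2). Finally, $u_k^T\sigma_j=-1$ for $k-T\le j<k$, and therefore
$$u_k^Tx_{k+1}\le-2+\Delta_k-(\Sigma_k-\Sigma_{k-T})+\Sigma_{k-T}\le-1 .$$
This is (C3). □

For a constant radius we build a much longer chain. A system of rotations produces a doubly exponential time scale, and a slow dilation exponentiates it once more. Helices were used for a related purpose in [11].

**Lemma 6.** Let $\ell\ge1$ be an integer and $L=2^{2^\ell+\ell+11}$. In dimension $(2^{13}+2)(2\ell+4)$ there is a chain with unit radii and at least $2^{2^{2^\ell}}$ steps whose first point has norm at most $L$.

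*Proof.* (i) *Rotations.* Put $P_i=2^{2^i+i+11}$, so that $P_0=2^{12}$ and $P_\ell=L$. Define $\pi(t),w(t)\in\mathbb R^{2\ell+3}$ by the components
$$\pi_i=P_i\Big(\cos\frac t{P_i},\,\sin\frac t{P_i}\Big)\quad(0\le i\le\ell),\qquad \pi_*=\frac{128\,t}L,$$
$$w_0=2^{-6}\Big(-\sin\frac t{P_0},\,\cos\frac t{P_0}\Big),\qquad w_i=-2^{-i}\frac{\pi_i}{P_i}\quad(1\le i\le\ell),\qquad w_*=1 .$$
Then $\|w\|_1<3$ and $\|\pi'\|\le1$. Also $\|\pi(t)\|\le L$ for $0\le t\le L^2/128$. A direct computation gives $w(t)^T(\pi(t+s)-\pi(t))=F(s)$, where
$$F(s)=64\sin\frac s{P_0}+\sum_{i=1}^\ell2^{-i}P_i\Big(1-\cos\frac s{P_i}\Big)+\frac{128\,s}L .$$
For $0\le s\le P_0$, the first term is at least $s/128$. For $P_{i-1}\le s\le P_i$, the $i$th term of the sum is at least $2^{-i-2}P_{i-1}^2/P_i=128$. For $s\ge L$, the last term is at least $128$. The first term is never below $-64$, and the other terms are nonnegative. Hence
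$$F(s)\ge\min\{s/128,\ 64\}\qquad(s\ge0). \tag{5}$$

(ii) *Dilation.* For $L\le r\le L\exp(L/128)$, let $t=L\ln(r/L)$ and define vectors in $\mathbb R^{2\ell+4}$ by
$$\xi_r=\frac r{6L}\big(\pi(t),\,L\big)-e_*,\qquad \nu_r=\Big(w(t),\,-\frac{w(t)^T\pi(t)}L\Big).$$
Here $e_*$ is the unit vector of the coordinate $*$. We have $\|d\xi_r/dr\|\le1/3$, $\|\nu_r\|_1<6$ and $\nu_r^T\xi_r=-1$. For $r'>r$, (5) and the inequality $r'\ln(r'/r)\ge r'-r$ give
$$\nu_r^T(\xi_{r'}-\xi_r)=\frac{r'}{6L}\,F\Big(L\ln\frac{r'}r\Big)\ge\frac16\min\Big\{\frac{r'-r}{128},\ 64\Big\}. \tag{6}$$

(iii) *Box steps.* The steps of $\xi$ do not satisfy (C1). We therefore use $p=2^{13}+2$ copies of $\xi$, which take turns making a full step. Let $\sigma_r$ be a vector of signs with $\nu_r^T\sigma_r=\|\nu_r\|_1$. For integers $j$ with $L+1\le j\le L\exp(L/128)-2$, define $x_j=(x_j^0,\dots,x_j^{p-1})$ by
$$x_j^a=\begin{cases}\xi_{j+1}-\sigma_{j+1},&a\equiv j\pmod p,\\[2pt] \frac12(\xi_{j-1}+\xi_{j+2}-\sigma_{j+2}),&a\equiv j+1\pmod p,\\[2pt] \xi_j,&\text{otherwise.}\end{cases}$$
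Let $u_j$ equal $\nu_{j+1}$ in the copy $a\equiv j$ and zero in the other copies. Always $\|x_j^a-\xi_j\|\le4/3$.

In step $j$, the copy $a\equiv j$ moves by $\sigma_{j+1}$ and arrives at $\xi_{j+1}$. The copies $a\equiv j+1$ and $a\equiv j+2$ move by at most $1$, and the others by at most $1/3$. This proves (C1). It also gives $u_j^Tx_{j+1}=-1$, which is (C3).

For $j+1<i\le j+p-2$, the copy $a\equiv j$ of $x_i$ equals $\xi_i$, so (C2) follows from (6). For $i\ge j+p-1$ we have $i-(j+1)\ge2^{13}$, and (6) gives
$$u_j^T(x_i-x_{j+1})\ge\tfrac{64}6-6\cdot\tfrac43>0 .$$
The first point has norm at most $(L+1)/6+7/3\le L$. The number of steps is at least $\exp(L/128)\ge2^{2^{2^\ell}}$. □

**Theorem 2.** Let $R\ge2$.

(a) If $\tau>2$ and $n\ge N_\tau(R)$, then $N^*(n,\tau,R)=N_\tau(R)$.

(b) $n-1+\lfloor\log_2R\rfloor\le N^*(n,2,R)\le n-1+\lceil\log_2R\rceil$.

(c) If $1<\tau<2$, $T=\lceil\log_\tau\frac2{2-\tau}\rceil$ and $n\ge16(T+1)$, then
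$$N^*(n,\tau,R)\ge(T+1)\,2^{\lfloor n/(16(T+1))\rfloor}.$$

(d) If $\ell=\lfloor n/2^{15}\rfloor-2\ge1$, then $N^*(n,1,R)\ge2^{2^{2^\ell}}$.

Each lower bound is attained on a strictly feasible problem with linear objective on which Algorithm A of [1] accepts all the steps counted.

*Proof.* The upper bounds come from Theorem 1. By Lemma 4, it remains to construct chains with radii $\tau^k$ and $\|x_0\|\le R$.

(a), (b) Start from $x_0=Re$. Let coordinate $i$ increase by $\Delta_k$ in the steps $k<k_i$ and decrease by $\Delta_k$ in the steps $k\ge k_i$. If $u_k=-e_i$ with $k_i\le k$, then (C1) and (C2) hold, and (C3) says that $x_{k+1,i}>0$.

For (a), take $k_i=i-1$ and $u_k=-e_{k+1}$. Then $x_{k+1,k+1}=R+\Sigma_k-\tau^k$, which is positive for $k<N_\tau(R)$.

For (b), let $q=\lfloor\log_2R\rfloor$, $k_1=0$ and $k_i=q+i-2$ for $i\ge2$. For $k<q$ take $u_k=-e_1$; then $x_{k+1,1}=R+1-2^{k+1}>0$. For $k=k_i$ with $i\ge2$ take $u_k=-e_i$; then $x_{k+1,i}=R-1>0$. This chain has $q+n-1$ steps.

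(c) By Lemma 5, it suffices to check (4) for $\Delta_k=\tau^k$. For $k\le T$ it follows from $\Sigma_k\ge\tau^k-1$. For $k>T$, the choice of $T$ gives
$$(\tau-1)(\Delta_k-\Sigma_k+2\Sigma_{k-T})=(\tau-2+2\tau^{-T})\tau^k-1<0 .$$

(d) The chain of Lemma 6 starts too far from the origin, so we place a second chain in front of it. The radii $\Delta_k=2^{\lfloor k/2\rfloor}$ satisfy $\Sigma_k\ge2\Delta_k-2$ and $\Sigma_{k-4}\le\Sigma_k/4$. Hence (4) holds with $T=4$.

Apply Lemma 5 with $s=\ell+3$. Divide step $k$ into $\Delta_k$ unit steps, each with the vector $u_k$. Since $u_k^Tx$ increases strictly from the beginning of step $k$ onward, the result is again a chain. It lies in dimension $80(\ell+3)$, starts at $-2e$, and has at least $2^{2^{\ell+4}}\ge L$ steps.

Now work in the product of this space and the space of Lemma 6, extending all vectors $u_k$ by zeros. First run the subdivided chain in the first factor, while the second factor moves at constant speed from $0$ to the first point of the chain of Lemma 6. This speed is at most $1$. Then run the chain of Lemma 6, while the first factor moves by $e$ in each step.

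The vectors $u_k$ of the first part are nonnegative and nonzero, so (C2) is preserved. We obtain a chain with unit radii and $\|x_0\|=2$, in dimension
$$80(\ell+3)+(2^{13}+2)(2\ell+4)\le2^{15}(\ell+2)\le n .$$
It has at least $2^{2^{2^\ell}}$ steps. □

Since $E_n=\exp\exp O(n)$, Theorems 1 and 2 establish all four rows of the table in the introduction.

## 6. Numerical values

Table 1 evaluates the formulas of Theorem 2 for $n=1000$ and $R=1024$. The entries are proved worst-case values and bounds; they do not come from experiments.

| $\tau$ | 4 | 3 | 2.5 | 2.1 | 2 | 1.9 | 1.5 |
|---|---|---|---|---|---|---|---|
| $N^*$ | 6 | 7 | 9 | 13 | 1009 | $\ge6144$ | $\ge20480$ |

Table 1

For linear constraints, any expansion factor above $2$ thus removes the dimension from the worst case, provided the steps are accepted. We have not matched the constants in the exponents for $\tau<2$. Nor have we determined the worst case when the number of constraints is only polynomial in $n$.
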